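# Tight bounds on the reusability of a bounded-memory quantum classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trained quantum state can be an exponentially compact classifier, but it cannot be copied and every prediction measures it. We determine how many predictions such a model can make on a rotation-invariant task of quantum automated learning. The target is a real $n$-qubit state and each datum specifies a measurement. Test data are independent, and a fraction $p/2$ of them have small margin. The model consists of $S$ qubits and additional classical bits, prepared in any way from an exact description of the target. It may be retrained on the exact answer after each prediction. We assume that the memory kept between queries and the number $T$ of queries are both at most $2^{n/240}$. We prove that the average advantage over guessing, counted only on data of large margin, is $\mathcal O(S/(n\sqrt{pT}))$. Weak collective measurements on copies of the target are optimal up to a constant factor once $S$ exceeds a constant times $n\log(2/p)$. In this regime the model lasts for $\Theta(S^2/(n^2p))$ predictions. A different encoding, exponentially many classical bits and continued training cannot improve this order.

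## Introduction

A classical learning model is trained once and then used indefinitely, because reading its weights does not change them. Quantum learning offers much smaller models. For some questions about a vector, a short quantum message does the work of an exponentially longer classical one [1,2], and related savings have been proved for processing classical data [3]. These savings depend on keeping the model in quantum form, where use can damage it.

Quantum automated learning (QAL), introduced by Ye *et al.* [4], makes this issue concrete. Its model is a quantum state and each datum selects a measurement, as in the flipped models of Ref. [5]. Later work has addressed the post-selection used in training [6]. For inference, Ref. [4] suggests three ways to avoid preparing the state again for each prediction. First, a confident prediction is a gentle measurement. Second, further training steps may restore a disturbed state. Third, shadow tomography answers many questions from few copies [7,8]. Each has a limitation. Gentleness fails near the decision boundary. The evidence for recovery is numerical. Online shadow tomography stores past measurements or a classical hypothesis, which for generic data takes exponential memory.

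Earlier results on reuse concern other situations. Quantum reference frames last for a number of uses quadratic in their spin [9], and Sinha obtained the corresponding square-root copy bound for shadow tomography [10]. These results concern particular physical encodings. A trainer who knows the target could choose a more durable one. Gilboa, Jain and McClean [11] and Voronova [12] proved that arbitrary quantum messages are consumed by Hidden Matching requests. They count the fresh information in the answers, a method that shadow tomography rules out for classification. Chaturvedi [13] bounded the accumulated lead of arbitrary quantum models over classical ones. There the questions are independent of the target, and a few bits per qubit already make the lead at each step less than one third.

In this paper, we treat arbitrary encodings on a classification task where the quantum model is exponentially smaller than any classical one. We allow memory and running length up to $2^{n/240}$. Within these limits, we prove that ordinary independent test data wear the model out, and we find its lifetime up to an absolute constant when $S\gtrsim n\log(2/p)$. The proof identifies a quantity that counts the effective copies of the target in any encoding, and shows that useful predictions must spend it.

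## Repeated inference

Let $D=2^n$. The target $\psi\in\mathbb R^D$ is a uniformly random unit vector. A datum is the classical description of a *balanced reflection*: a real symmetric matrix $O$ with $O^2=I$ and $\operatorname{Tr}O=0$. In QAL notation, $O=U(\boldsymbol x)^\dagger Z_1U(\boldsymbol x)$. Its margin and label are
$$v=\psi^{\mathsf T}O\psi,\qquad y=\operatorname{sgn}v .$$
We call the datum *clear* if $|v|\ge1/2$ and *ambiguous* otherwise.

Given $\psi$, test data are independent. With probability $p$ the margin is uniform on $[-1,1]$, and otherwise it is uniform on $\{1/2\le|v|\le1\}$. Then $O$ is drawn from the uniform law $\mu_{\psi,v}$ on balanced reflections with that margin. By symmetry,
$$\mathbb E[yO]=\mathbb E|v|\,\Big(\psi\psi^{\mathsf T}-\frac{I-\psi\psi^{\mathsf T}}{D-1}\Big).$$
Hence $\psi$ is the unique ground state of the QAL Hamiltonian $\mathbb E(I-yO)/2$, and the gap is at least $1/4$.

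Put $R=D^{1/240}$. An *$S$-qubit predictor*, with $1\le S\le R$, keeps at most $R$ qubits between rounds, a classical bit counting as one qubit. Its memory initially holds $S$ qubits and a classical string, whose joint state is an arbitrary measurable function of $\psi$. The remaining memory is blank. In round $t$ the predictor

1. receives $O_t$ and outputs $\hat y_t\in\{\pm1\}$;
2. is told the exact margin $v_t$;
3. updates its memory, with $O_t$ still available.

Time and workspace within a round are unrestricted. We score it on clear data only, through the advantage
$$A_t=\mathbb E\big[\hat y_ty_t\ \big|\ \text{datum }t\text{ is clear}\big].$$
The corresponding accuracy is $(1+A_t)/2$. Answers on ambiguous data carry no penalty.

## A bound for every encoding

The predictor could hope to ignore ambiguous data, or to undo their effect once it learns the margin. The following theorem, proved in Supplementary Secs. I–IV, limits all such strategies.

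**Theorem 1.** *There is an absolute constant $C$ such that, for $0<p\le1$ and $T\le R$, every $S$-qubit predictor satisfies*
$$\sum_{t=1}^TA_t^2\le\frac{C\,S^2}{n^2p}.$$
*In particular, its average advantage is at most $\sqrt C\,S/(n\sqrt{pT})$.*

Only the initial qubits appear in the bound. The classical part of the model and the blank quantum memory may both be exponentially large. Taking $S=T=p=1$ shows that a classical model of fewer than $R$ bits has advantage $\mathcal O(1/n)$ on its first query, whereas one copy of $\psi$ has advantage $3/4$.

The theorem also covers retraining on fresh data, since a training step is a round whose prediction is ignored. If only $T'$ prescribed rounds among the first $R$ are scored, their average advantage is $\mathcal O(S/(n\sqrt{pT'}))$.

## Attaining the bound

A matching predictor stores copies of the target and measures their average response weakly (Methods). The next theorem is proved in Supplementary Sec. V.

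**Theorem 2.** *For every $N\ge1$ and $\lambda\in(0,1]$, a procedure that keeps only $N$ copies of $\psi$ and uses no feedback achieves, for all $p\in[0,1]$ and $t\ge1$,*
$$A_t\ge\sin\frac{\pi\lambda}2\Big[1-C\lambda^2t\Big(\frac p{N^2}+e^{-N/200}\Big)-4e^{-N/100}\Big].$$

Take $N=\lfloor S/n\rfloor$. If $N$ is at least a large constant times $\log(2/p)$, then $e^{-N/200}\le p/N^2$. Choosing $\lambda=\min\{1,cN/\sqrt{pT}\}$ with a small constant $c$ gives the following consequence.

**Corollary.** *Let $0<p\le1$, $T\le R$ and $Cn\log(2/p)\le S\le R$. The best average advantage of an $S$-qubit predictor is*
$$\Theta\Big(\min\Big\{1,\frac{S}{n\sqrt{pT}}\Big\}\Big).$$
*The largest $T\le R$ at which average advantage $1/2$ is attainable is $\Theta(\min\{R,\,S^2/(n^2p)\})$.*

At $p=0$, Theorem 2 recovers the familiar lifetime exponential in $N$. Any fixed positive rate of ambiguous data reduces it to a quadratic one within the range of Theorem 1.

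## Physical explanation

Move the target slightly in a random direction, and let $\dot\rho$ be the resulting change of the memory state $\rho$. Consider
$$q_L(\rho,\dot\rho)=\sup_Y\Big\{2\operatorname{Re}\operatorname{Tr}(Y^\dagger\dot\rho)-\operatorname{Tr}\rho\,(Y^\dagger Y+L\,YY^\dagger)\Big\},\tag{1}$$
where $Y$ ranges over all complex matrices. For large $L$, the operator $Y^\dagger$ must nearly annihilate the state. Thus $q_L$ detects changes that create an excitation in an empty mode. Each copy of $\psi$ contributes about one unit, while a classical bit contributes about $1/L$. An entropy inequality shows that $S$ qubits contribute $\mathcal O(S/\log L)$, which is $\mathcal O(S/n)$ for our choice of $L$.

Data processing does not apply directly, because the test data depend on the target. We therefore plant the same margin on a whole random subspace containing it. A bounded memory cannot detect the extra planting, so all targets in that subspace evolve under nearly the same channel.

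We can also vary the planted margin along the direction of displacement. A useful answer must respond to this variation, and the response forces $q_L$ to fall by about $A_t^2/q_L$. Summing these losses gives Theorem 1.

## Discussion and outlook

On this task, and within the stated limits, copies of the trained state are the most durable encoding up to a constant factor. Serving $T$ predictions costs order $n\sqrt{pT}$ qubits, so the number of intended uses belongs in any comparison of quantum and classical model sizes.

Several questions remain. First, the exponent $1/240$ is not optimized, so the bound is asymptotic, and it says nothing about rounds after $R$. Second, our data are dense random measurements that are too long to store. The theorem does not cover data with short descriptions or free access to a stored training set. Third, our Hamiltonian has a unique ground state and lacks the heavy tail assumed in Ref. [4]. The recovery observed numerically there is therefore consistent with Theorem 1. It would be useful to know whether any heavy-tailed task combines fast recovery with exponential compression.

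## Methods

**Weak collective measurement.** Fix a smooth, odd, compactly supported function $\vartheta$ with $|\vartheta|\le\pi/4$ and $\vartheta=\pi/4$ on $[1/4,1]$. On $N$ copies, put $\bar O=N^{-1}\sum_iO^{(i)}$ and $\Theta=\vartheta(\bar O)$. The procedure of Theorem 2 outputs $\pm1$ with Kraus operators
$$K_\pm=(\cos\lambda\Theta\pm\sin\lambda\Theta)/\sqrt2 .\tag{2}$$
Its quadratic lifetime comes from the same mechanism as in Refs. [9,10]. The flat parts of $\vartheta$ give the dependence on $p$.

**Earlier ideas used.** Up to normalization, the forms $q_L$ are among Petz's monotone metrics [14], and their integral relation to entropy is standard [15]. Bounding Fisher information by message length follows Ref. [16]. We also use the direct-sum argument of information complexity and the polynomial method. The step from an answer to a disturbance is in the spirit of Ozawa's inequality [17]. A telescoping sum of squared disturbances also appears in Ref. [13].

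**Standard facts.** Entropies are in nats.

* **(a)** If independent classical variables $g_1,\dots,g_k$ determine the state of a $d$-dimensional register $\mathsf M$, then $\sum_iI(g_i;\mathsf M)\le\ln d$. Pinsker's inequality gives $\mathbb E\|\rho_g-\mathbb E\rho_g\|_1\le\sqrt{2I(g;\mathsf M)}$.
* **(b)** A coordinate of a uniform unit vector in $\mathbb R^k$ exceeds $a$ in modulus with probability at most $2e^{-ka^2/2}$.
* **(c)** Let $r,r'$ be uniform unit vectors in $\mathbb R^k$ with inner product $\theta$, and let $f=\sum_jf_j$ be an expansion in spherical harmonics. Then $\mathbb E\,\overline{f(r)}f(r')=\sum_jP_j(\theta)\,\mathbb E|f_j|^2$. Here $P_j(\theta)=\mathbb E(\theta+i\chi\sqrt{1-\theta^2})^j$, with $\chi$ a coordinate of a uniform unit vector in $\mathbb R^{k-1}$. These are the Funk–Hecke and Laplace formulas [18].
* **(d)** A polynomial $f$ of degree at most $K$ with $|f|\le1$ on $[-1,1]$ has $|f^{(j)}(0)|\le CK^j$ for $j\le3$. This is Bernstein's inequality. It extends to Banach-space values by duality.

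---

# Supplementary Information

## I. Setting and notation

Constants are absolute. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms. Theorem 1 is trivial for bounded $D$ after enlarging $C$, so assume that $D$ is large. Set
$$m=\lceil D^{1/3}\rceil,\quad\epsilon=(2m)^{-1/2},\quad L=R^2,\quad\kappa=R^{-8},\quad\tau_1=R^{11},\quad\tau_2=R^{14}.$$
Then $\epsilon\le R^{-40}$, $\sqrt{m/D}=\mathcal O(\epsilon^2)$ and $1/R\le S/n\le R$.

### A. One round

A round is described by completely positive maps $\Phi^\pm_{O,v}$ whose sum preserves the trace. They depend measurably on $(O,v)$ and may depend on $t$. The answer precedes the feedback, so
$$\Lambda_O=(\Phi^+_{O,v})^*(I)-(\Phi^-_{O,v})^*(I)$$
is independent of $v$. Also $\|\Lambda_O\|\le1$.

Call a round *exposed* if its margin comes from the uniform law on $[-1,1]$. Until the end of Sec. IV, we condition on the set of exposed rounds. Let $\rho_t(\psi)$ be the memory after round $t$, averaged over data and answers. Put
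$$a_t(v)=\mathbb E_\psi\mathbb E_{O\sim\mu_{\psi,v}}\operatorname{Tr}\Lambda_O\rho_{t-1}(\psi),\qquad w(v)=\operatorname{sgn}(v)\,\mathbf 1[|v|\ge\tfrac12].$$
The conditional advantage is $\tilde A_t=\int_{-1}^1a_t(v)w(v)\,dv$.

### B. An ensemble of targets

Let $F$ be a uniformly random real $D\times(m+1)$ isometry, called the *frame*. Let $e_0,\dots,e_m$ be the standard basis of $\mathbb R^{m+1}$. For uniform $z\in\{\pm1\}^m$, define the unit vectors
$$x_z=e_0/\sqrt2+\epsilon\sum_{k=1}^mz_ke_k,\qquad\psi_z=Fx_z,$$
and the frame-dependent matrices
$$\bar\rho_t=\mathbb E_z\,\rho_t(\psi_z),\qquad\dot\rho_t=\epsilon^{-1}\mathbb E_z[z_1\rho_t(\psi_z)].\tag{S1}$$
For frame-dependent matrices, $B=B'+\mathcal O(\delta)$ means $\mathbb E_F\|B-B'\|_1\le C\delta$.

### C. Planted data

Let $X$ be a real symmetric matrix of size $m+1$ with $\|X\|\le1$. Consider pairs $(F,O)$ with $F^{\mathsf T}OF=X$. The projections of $F$ onto the eigenspaces of $O$ have Gram matrices $(I\pm X)/2$. Hence the orthogonal group acts transitively on these pairs, and they carry a unique invariant law. Let $\mu_{F,X}$ be the conditional law of $O$ given $F$.

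To sample the pair, draw $O$ uniformly and draw independent uniform isometries $F_\pm$ into its two eigenspaces. Then set
$$F=F_+M_++F_-M_-,\tag{S2}$$
where $M_\pm$ are any fixed square matrices with $M_\pm^{\mathsf T}M_\pm=(I\pm X)/2$.

For a fixed unit vector $x$, the pair $(Fx,O)$ is invariant and has margin $x^{\mathsf T}Xx$. It therefore has exactly the law of a target and a datum with that margin.

## II. Response of a bounded memory to planted data

**Lemma S1.** *Fix a unit vector $x\in\mathbb R^{m+1}$ and $v\in(-1,1)$. Let $H(\psi,O)$ be a measurable matrix-valued function of size at most $2^{R+1}$, with $\|H\|_1\le1$. There is a polynomial $G$ on $x^\perp$, with frame-dependent matrix coefficients, such that:*

1. *For $|b|\le1/4$ and $0\le j\le3$, its $j$-th derivative at $b$ along any unit vector is $\mathcal O(R^j)$.*
2. $\mathbb E_{O\sim\mu_{Fx,v}}H(Fx,O)=G(0)+\mathcal O(R\epsilon^2)$.
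3. *If $x^{\mathsf T}Xx=v$ and $b=(X-vI)x/\sqrt{1-v^2}$ has $|b|\le1/4$, then $\mathbb E_{O\sim\mu_{F,X}}H(Fx,O)=G(b)+\mathcal O(R\epsilon^2)$.*

*Proof.* Put $\psi=Fx$ and $r=(O\psi-v\psi)/\sqrt{1-v^2}$, a unit vector orthogonal to $\psi$. Let $\bar H(\psi,r)=\mathbb E[H\mid\psi,r]$. By Sec. I C, this function is the same under the true and planted laws.

*Step 1: only $r$ matters.* We claim that under the planted law,
$$\mathbb E[H\mid F]=\mathbb E[\bar H(\psi,r)\mid F]+\mathcal O\big(\sqrt{mR/D}\big).\tag{S3}$$
Split $H$ into four positive parts and complete each to a state by adding one dimension. We may then assume that $H$ is the state of a register $\mathsf M$ with $\ln\dim\mathsf M=\mathcal O(R)$.

In (S2), choose $M_\pm$ with $M_\pm x=\sqrt{(1\pm v)/2}\,e_0$. The pair $(\psi,r)$ and the first columns of $F_\pm$ then determine each other. Reveal the other $2m$ columns one at a time.

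Given the earlier columns, the next one is uniform in the unrevealed part $U$ of its eigenspace. The subspace $U$ has dimension $k\ge D/2-m$, is uniform in the orthogonal complement of the earlier columns, and determines $O$. Generate $U$ as the span of $k$ independent uniform unit vectors in that complement. Each of them has the same joint law with $U$ as the next column. By (a), that column has conditional mutual information $\mathcal O(R/D)$ with $\mathsf M$.

The chain rule gives $I(F;\mathsf M\mid\psi,r)=\mathcal O(mR/D)$. Pinsker's inequality, followed by averaging over $r$ given $F$, proves (S3).

Given $F$, invariance shows that $r=Fb+\sqrt{1-|b|^2}\,g$, where $g$ is a uniform unit vector orthogonal to the frame. So the main term of (S3) is
$$G^0(b)=\mathbb E_g\,\bar H\big(\psi,\ Fb+\sqrt{1-|b|^2}\,g\big).$$
This formula defines $G^0(b)$ for every $b\in x^\perp$ with $|b|\le1$, and $\|G^0(b)\|_1\le1$.

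*Step 2: polynomial approximation.* Expand $\bar H(\psi,\cdot)=\sum_j\bar H_j$ in spherical harmonics on the unit sphere of $\psi^\perp$. Then $\sum_j\mathbb E\|\bar H_j\|_2^2\le1$. Let $K=\lceil4R\rceil$, and define $G$ like $G^0$ using only the terms with $j\le K$. Odd powers of $g$ average to zero, so $G$ is a polynomial in $b$ of degree at most $K$.

Let $|b|\le1/2$, and draw $r,r'$ independently given $F$. Given $\psi$, their law is invariant under the orthogonal group of $\psi^\perp$. Their inner product is $\theta=|b|^2+(1-|b|^2)\,g\cdot g'$. By (c),
$$\mathbb E\|G^0(b)-G(b)\|_2^2=\sum_{j>K}\mathbb E[P_j(\theta)]\ \mathbb E\|\bar H_j\|_2^2 .$$
By (b), we have $|g\cdot g'|\le1/4$ and $|\chi|\le1/2$ outside an event of probability $Ce^{-cD}$. In that case $|\theta+i\chi\sqrt{1-\theta^2}|^2\le1/2$. Therefore
$$\big(\mathbb E\|G^0(b)-G(b)\|_1\big)^2\le2^{R+1}\big(2^{-K/2}+Ce^{-cD}\big)\le D^{-2}.$$
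Together with (S3), this proves item 3. It also gives $\mathbb E\|G(b)\|_1\le2$ for $|b|\le1/2$. Fact (d), applied on segments of half-length $1/4$, proves item 1.

*Step 3: the true law.* Under $\mu_{\psi,v}$, the vector $r$ is uniform in $\psi^\perp$. The left side of item 2 is thus $\mathbb E_bG^0(b)$, where $b=F^{\mathsf T}r$ is independent of $F$ and $\mathbb E|b|^2=m/(D-1)$. For every $|b|\le1$,
$$G^0(b)=G(0)+\mathcal O(R|b|+1/D).$$
This follows from item 1 when $|b|\le1/4$, and from boundedness otherwise. Averaging over $b$ proves item 2. ∎

We now apply the lemma to round $t$. Write $\rho=\bar\rho_{t-1}$ and $\dot\rho=\dot\rho_{t-1}$. Let $\Delta(v)=\min\{1/2,1-|v|\}$, so that $\Delta'=-w$ almost everywhere. For a uniform sign $s$, define two contractions:
$$X_{s,v}=vI+s\Delta(v)\,(e_1e_1^{\mathsf T}-\epsilon^2I),\qquad X'_{s,u}=uI+\sqrt2\,s\kappa\Delta(u)\,(e_0e_1^{\mathsf T}+e_1e_0^{\mathsf T}).$$

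Let $\Psi_{O,v}(\cdot)=\sum_{\hat y}\Phi^{\hat y}_{O,v}(\cdot)\otimes|\hat y\rangle\langle\hat y|$, and let $Z=\sum_{\hat y}\hat y\,|\hat y\rangle\langle\hat y|$ be the answer observable. With $v$ drawn from the margin law of the round, put
$$\mathcal N_s=\mathbb E_v\mathbb E_{O\sim\mu_{F,X_{s,v}}}\Psi_{O,v}.$$
This channel depends on $F$ and $s$ but not on $z$. The true output is $\sigma(\psi)=\mathbb E_v\mathbb E_{O\sim\mu_{\psi,v}}\Psi_{O,v}(\rho_{t-1}(\psi))$. Define $\bar\sigma$ and $\dot\sigma$ from it as in (S1).

Finally, with $u$ uniform on $[-1,1]$, put
$$\Omega=\mathbb E_s[s\,\mathcal N_s^*(Z)],\qquad\Gamma=\kappa^{-1}\mathbb E_{s,u}\big[s\,\mathbb E_{O\sim\mu_{F,X'_{s,u}}}\Lambda_O\big].$$
Both are Hermitian, with $\|\Omega\|\le1$ and $\|\Gamma\|\le R^8$.

**Lemma S2.** *In every round,*
$$\mathcal N_s(\rho)=\bar\sigma+\mathcal O(R^{-39}),\qquad\mathbb E_s\mathcal N_s(\dot\rho)=\dot\sigma+\mathcal O(R^{-38}).\tag{S4}$$
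*In an exposed round, also*
$$\Omega\rho=\mathcal O(R^{-39}),\qquad\Omega\dot\rho=\Gamma\rho+\mathcal O(R^{-13}),\qquad\mathbb E_F\operatorname{Tr}\Gamma\dot\rho=\tilde A_t+\mathcal O(R^{-40}).\tag{S5}$$

*Proof.* Let $h_z=e_1-\epsilon z_1x_z\in x_z^\perp$ and $\beta(v)=\Delta(v)/\sqrt{1-v^2}\le1$. Under $X_{s,v}$, the vector $x_z$ has margin exactly $v$, and
$$b=s\epsilon z_1\beta(v)h_z.$$
Apply Lemma S1 to $H=\Psi_{O,v}(\rho_{t-1}(\psi))$, expand at $b=0$ and average over $v$. This gives
$$\mathcal N_s(\rho_{t-1}(\psi_z))=\sigma(\psi_z)+s\epsilon z_1\Sigma'_z+\mathcal O(R^2\epsilon^2),$$
where $\Sigma'_z=\mathcal O(R)$ does not depend on $s$. Both parts of (S4) follow.

For (S5), let $G_{z,v}$ be the polynomial for $H=\Lambda_O\rho_{t-1}(\psi)$, and put $\Sigma_z=\mathbb E_v[\beta(v)\,\partial_{h_z}G_{z,v}(0)]=\mathcal O(R)$. The same expansion gives
$$\Omega\rho_{t-1}(\psi_z)=\epsilon z_1\Sigma_z+\mathcal O(R^2\epsilon^2).$$
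Hence $\Omega\rho=\mathcal O(R\epsilon)$ and $\Omega\dot\rho=\mathbb E_z\Sigma_z+\mathcal O(R^2\epsilon)$.

Under $X'_{s,u}$, the margin of $x_z$ is $v=u+2\kappa\epsilon sz_1\Delta(u)$. Since $\Delta$ is 1-Lipschitz, $\Delta(u)=\Delta(v)(1+\mathcal O(\kappa\epsilon))$. The corresponding vector $b$ therefore lies within $C\kappa\epsilon$ of $s\kappa\beta(v)h_z$.

The map $u\mapsto v$ is a piecewise linear bijection of $[-1,1]$ with derivative $1-2\kappa\epsilon sz_1w(u)$. Moreover, $w(u)=w(v)$ outside a set of length $\mathcal O(\kappa\epsilon)$. So the density of $v$ is
$$\tfrac12+\kappa\epsilon sz_1w(v),\quad\text{up to an }L^1\text{ error }\mathcal O(\kappa^2\epsilon^2).\tag{S6}$$

Apply item 3 of Lemma S1 to $\Gamma\rho_{t-1}(\psi_z)$. Then replace $b$ by $s\kappa\beta(v)h_z$, and replace the law of $v$ by the uniform law. These three steps cost $\mathcal O(R\epsilon^2/\kappa)$, $\mathcal O(R\epsilon)$ and $\mathcal O(\epsilon)$. What remains is a central difference:
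$$\kappa^{-1}\mathbb E_{s,v}\big[s\,G_{z,v}(s\kappa\beta(v)h_z)\big]=\Sigma_z+\mathcal O(R^3\kappa^2).$$
Averaging over $z$ proves the second part of (S5).

By Sec. I C, $\mathbb E_F\operatorname{Tr}\Gamma\dot\rho=(\kappa\epsilon)^{-1}\mathbb E_{z,s,u}[sz_1a_t(v)]$ exactly. Substituting (S6) proves the third part. ∎

## III. The effective number of copies

### A. Its initial value

For $l>0$, define $q_l$ by Eq. (1) with $l$ in place of $L$. It is jointly convex, being a supremum of linear functions, and it decreases with $l$.

**Lemma S3.** *Suppose that $\rho_t(\psi)$ consists of $S'$ qubits, at most $R$ classical bits and blank memory. Then*
$$\mathbb E_F\,q_l(\bar\rho_t,\dot\rho_t)\le\frac{16S'}{\log_2(1+l)}+\frac{4R}{1+l}.$$

*Proof.* Let $\varrho\pm B$ be states, and work on the support of $\varrho$, with eigenvalues $\lambda_i$. Then
$$q_l(\varrho,B)=\sum_{i,j}\frac{|B_{ij}|^2}{\lambda_j+l\lambda_i}.$$
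The von Neumann entropy $\mathsf H$ satisfies
$$-\frac{d^2}{da^2}\mathsf H(\varrho+aB)\Big|_{a=0}=\sum_{i,j}|B_{ij}|^2\frac{\ln\lambda_i-\ln\lambda_j}{\lambda_i-\lambda_j}=\int_0^\infty q_{l'}(\varrho,B)\frac{dl'}{1+l'}\ge\ln(1+l)\,q_l(\varrho,B).$$
Apply this at $\varrho+aB$ for $|a|<1$, and integrate against $\frac12(1-|a|)\,da$. Convexity of $q_l$ gives
$$\mathsf H(\varrho)-\tfrac12\mathsf H(\varrho+B)-\tfrac12\mathsf H(\varrho-B)\ge\tfrac12\ln(1+l)\,q_l(\varrho,B).\tag{S7}$$

Now let a uniform sign $\varsigma$ be encoded as $\varrho+\varsigma B$ in a classical register $\mathsf C$ and a quantum register $\mathsf M$. Write the blocks of $\varrho$ and $B$ as $\pi_c\varrho_c$ and $\pi_c(\gamma_c\varrho_c+B_c)$, with $\operatorname{Tr}\varrho_c=1$ and $\operatorname{Tr}B_c=0$. Then
$$q_l(\varrho,B)=\sum_c\pi_c\Big[\frac{\gamma_c^2}{1+l}+q_l(\varrho_c,B_c)\Big].$$
Since $\gamma_c=\mathbb E[\varsigma\mid c]$, Pinsker's inequality gives $\sum_c\pi_c\gamma_c^2\le2I(\varsigma;\mathsf C)$.

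If $|\gamma_c|=1$, then $B_c=0$. Otherwise, given $c$, the two states of $\mathsf M$ are $\varrho_c\pm B_c/(1\pm\gamma_c)$, and their mean is $\varrho_c$. Both displacements are at least $1/2$ in units of $B_c$. By concavity of $\mathsf H$, their Holevo information is at least that of the equal mixture of $\varrho_c\pm B_c/2$. Thus (S7) yields
$$q_l(\varrho,B)\le\frac{2I(\varsigma;\mathsf C)}{1+l}+\frac{8I(\varsigma;\mathsf M\mid\mathsf C)}{\ln(1+l)}.$$

Apply this to $\varsigma=z_k$, conditioned on $F$ and $z_1,\dots,z_{k-1}$. By joint convexity and the symmetry of the frame, the average of the left side is at least $\epsilon^2\,\mathbb E_Fq_l(\bar\rho_t,\dot\rho_t)$. Sum over $k$. By the chain rule, the two information terms sum to at most $R\ln2$ and $S'\ln2$. Since $m\epsilon^2=1/2$, the lemma follows. ∎

At time zero, the lemma gives
$$\mathbb E_Fq_L(\bar\rho_0,\dot\rho_0)\le CS/n.\tag{S8}$$
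At any time, treating the whole memory as quantum gives $\mathbb E_Fq_1\le CR$. For Hermitian $B$, optimizing over multiples of $B$ in Eq. (1) shows that $(\operatorname{Tr}B\dot\rho)^2\le2q_1\operatorname{Tr}\rho B^2$. Hence, for frame-dependent Hermitian $B$,
$$\mathbb E_F|\operatorname{Tr}B\dot\rho|\le C\sqrt{R\ \mathbb E_F\operatorname{Tr}\rho B^2}.\tag{S9}$$
Taking $B=\operatorname{sgn}\dot\rho$ gives $\dot\rho=\mathcal O(\sqrt R)$.

### B. Its evolution

For $i=1,2$, let $Q_{i,t}$ be the maximum in Eq. (1) for $(\bar\rho_t,\dot\rho_t)$, restricted to $\|Y\|\le\tau_i$. Define
$$\mathcal V_t=\mathbb E_F(Q_{1,t}+Q_{2,t})\ge0.$$

In round $t$, let $Y_i$ and $Y_i'$ be maximizers for $Q_{i,t-1}$ and $Q_{i,t}$, chosen with least Hilbert–Schmidt norm. Define the residual $J_i$ by
$$\dot\rho=Y_i\rho+L\rho Y_i+J_i.\tag{S10}$$
First-order optimality says that $Y_i$ maximizes $\operatorname{Re}\operatorname{Tr}Y^\dagger J_i$ over $\|Y\|\le\tau_i$. That maximum is $\tau_i\|J_i\|_1$, so
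$$Q_{i,t-1}=\operatorname{Tr}\rho\,(Y_i^\dagger Y_i+LY_iY_i^\dagger)+2\tau_i\|J_i\|_1.\tag{S11}$$

Let $V_s$ be a Stinespring isometry of $\mathcal N_s$. Extend $Y_i'$ by the identity on the answer and the environment. Define the disturbance
$$\ell_t=\sum_{i=1}^2\mathbb E_{F,s}\Big[\|(Y_i'V_s-V_sY_i)\sqrt\rho\|_2^2+L\|(Y_i'^\dagger V_s-V_sY_i^\dagger)\sqrt\rho\|_2^2\Big].$$

**Lemma S4.** *In every round, $\ell_t\le\mathcal V_{t-1}-\mathcal V_t+CR^{-2}$. Consequently, for $t\le T\le R$,*
$$\mathcal V_t\le CS/n,\qquad\sum_{t=1}^T\ell_t\le CS/n.\tag{S12}$$

*Proof.* Fix $F$ and $i$, and drop the index $i$. Put $\bar Y=\mathbb E_sV_s^\dagger Y'V_s$, so that $\|\bar Y\|\le\tau$. Expanding the two squares gives
$$\mathbb E_s\operatorname{Tr}\mathcal N_s(\rho)(Y'^\dagger Y'+LY'Y'^\dagger)+\operatorname{Tr}\rho\,(Y^\dagger Y+LYY^\dagger)-2\operatorname{Re}\operatorname{Tr}\bar Y^\dagger(Y\rho+L\rho Y).$$
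Use (S10), (S11) and $\operatorname{Re}\operatorname{Tr}\bar Y^\dagger J\le\tau\|J\|_1$. The expression is at most
$$Q_{t-1}-\mathbb E_s\Big[2\operatorname{Re}\operatorname{Tr}Y'^\dagger\mathcal N_s(\dot\rho)-\operatorname{Tr}\mathcal N_s(\rho)(Y'^\dagger Y'+LY'Y'^\dagger)\Big].$$
Tracing the answer out of $(\bar\sigma,\dot\sigma)$ gives $(\bar\rho_t,\dot\rho_t)$. By (S4), the subtracted term therefore has mean $\mathbb E_FQ_t$, up to $\mathcal O(\tau R^{-38}+L\tau^2R^{-39})=\mathcal O(R^{-9})$. This proves the first claim. Summing it over rounds, with (S8) and $1/R\le S/n$, proves (S12). ∎

## IV. The cost of a prediction

**Lemma S5.** *In an exposed round, $\tilde A_t^2\le C(S/n)\,\ell_t+CR^{-4}$.*

*Proof.* By (S11) and (S12), $J_1=\mathcal O(R^{-10})$ and $J_2=\mathcal O(R^{-13})$.

*Step 1: split $\Gamma$.* Let $\Pi$ be the spectral projector of $\Omega$ onto eigenvalues of modulus greater than $R^{-16}$. By (S5), $\Pi\rho=\mathcal O(R^{-23})$. By (S9), $(I-\Pi)\Omega\dot\rho=\mathcal O(R^{-15})$. Using (S5) again,
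$$\Pi\Gamma\rho=\Omega\dot\rho+\mathcal O(R^{-13})=\Gamma\rho+\mathcal O(R^{-13}).\tag{S13}$$
The Hermitian matrix $B=\Gamma-\Pi\Gamma-\Gamma\Pi$ thus has $\|B\|\le3R^8$ and $B\rho=\mathcal O(R^{-13})$. So $\mathbb E_F\operatorname{Tr}\rho B^2=\mathcal O(R^{-5})$, and (S9) gives $\mathbb E_F\operatorname{Tr}B\dot\rho=\mathcal O(R^{-2})$. With the last part of (S5),
$$\tilde A_t=2\operatorname{Re}\mathbb E_F\operatorname{Tr}(\Gamma\Pi\dot\rho)+\mathcal O(R^{-2}).$$

*Step 2: insert the maximizers.* Substitute (S10) with $i=1$. The term containing $L\Pi\rho Y_1$ contributes $\mathcal O(R^{8+2-23+11})=\mathcal O(R^{-2})$. The term containing $J_1$ contributes $\mathcal O(R^{8-10})=\mathcal O(R^{-2})$. The remaining trace is $\operatorname{Tr}[(\Pi\Gamma\rho)^\dagger Y_1]$.

By (S13), (S10) with $i=2$, and $\Omega\rho=\mathcal O(R^{-39})$,
$$\Pi\Gamma\rho=\Omega Y_2\rho+\mathcal O(R^{-13}).$$
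Since $\|Y_1\|\le R^{11}$, we obtain
$$\tilde A_t=2\operatorname{Re}\mathbb E_F\operatorname{Tr}(\rho Y_2^\dagger\Omega Y_1)+\mathcal O(R^{-2}).\tag{S14}$$

*Step 3: move them past the channel.* Put $\alpha_i=V_sY_i\sqrt\rho$ and $\alpha_i'=Y_i'V_s\sqrt\rho$. In the Hilbert–Schmidt inner product, the trace in (S14) equals $\mathbb E_s[s\langle\alpha_2,Z\alpha_1\rangle]$. On the other hand,
$$\langle\alpha_2',Z\alpha_1'\rangle=\operatorname{Tr}\big[\mathcal N_s(\rho)\,Y_2'^\dagger ZY_1'\big].$$
By (S4), $\mathcal N_s(\rho)$ is independent of $s$ up to $\mathcal O(R^{-39})$. Hence $\mathbb E_{F,s}[s\langle\alpha_2',Z\alpha_1'\rangle]=\mathcal O(R^{-14})$.

The two inner products differ by at most
$$\|\alpha_2\|_2\,\|\alpha_1-\alpha_1'\|_2+\|\alpha_2-\alpha_2'\|_2\,\|\alpha_1'\|_2 .$$
By definition, $\mathbb E\|\alpha_i-\alpha_i'\|_2^2\le\ell_t$. By (S11) and (S12), both $\mathbb E\|\alpha_i\|_2^2$ and $\ell_t$ are $\mathcal O(S/n)$, and hence so is $\mathbb E\|\alpha_1'\|_2^2$. Cauchy–Schwarz gives
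$$|\tilde A_t|\le C\sqrt{(S/n)\,\ell_t}+CR^{-2}.\qquad∎$$

**Proof of Theorem 1.** For every fixed set of exposed rounds, Lemmas S4 and S5 give
$$\sum_{t\ \mathrm{exposed}}\tilde A_t^2\le C(S/n)^2+CR^{-3}\le C'(S/n)^2.$$
Now average over that set. The number $\tilde A_t$ depends only on which earlier rounds were exposed, and round $t$ is exposed independently with probability $p$. Hence $p\sum_t\mathbb E\tilde A_t^2\le C'(S/n)^2$.

Conditioned on being clear, the margin in round $t$ is uniform on the clear set and independent of the past. So $A_t=\mathbb E\tilde A_t$, and Jensen's inequality completes the proof. ∎

## V. Proof of Theorem 2

Let $\bar P=N^{-1}\sum_i(I-\psi\psi^{\mathsf T})^{(i)}$ be the fraction of copies outside $\psi$. Fix $\xi\in(0,1/30]$ so small that, for every $N$, at most $e^{N/200}$ subsets of the copies have size at most $\xi N$. Choose a smooth function $g:\mathbb R\to[0,1]$ supported in $[-\xi,\xi]$, with $g(0)=1$. We track $W=g(\bar P)$, whose initial expectation is one.

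By Eq. (2),
$$\sum_\pm K_\pm WK_\pm=\tfrac12\big(e^{i\lambda\Theta}We^{-i\lambda\Theta}+e^{-i\lambda\Theta}We^{i\lambda\Theta}\big).$$
One round therefore changes the expectation of $W$ by at most $\frac12\lambda^2\|\operatorname{ad}_\Theta^2W\|$, where $\operatorname{ad}_\Theta=[\Theta,\cdot\,]$.

*Arbitrary data.* Fourier expansion of $\vartheta$, together with $\|[e^{ia\bar O},B]\|\le|a|\,\|[\bar O,B]\|$, gives $\|\operatorname{ad}_\Theta B\|\le C\|\operatorname{ad}_{\bar O}B\|$ for every $B$. The maps $\operatorname{ad}_\Theta$ and $\operatorname{ad}_{\bar O}$ commute, so $\|\operatorname{ad}_\Theta^2W\|\le C\|\operatorname{ad}_{\bar O}^2W\|$.

Operators on different copies commute. Hence $\|\operatorname{ad}_{\bar O}\bar P\|\le2/N$ and $\|\operatorname{ad}_{\bar O}^2\bar P\|\le4/N^2$. Duhamel's formula gives
$$\|\operatorname{ad}_{\bar O}^2e^{ia\bar P}\|\le4(|a|+a^2)/N^2.$$
Fourier expansion of $g$ now shows that $\|\operatorname{ad}_\Theta^2W\|\le C/N^2$.

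*Clear data.* Let $\Pi_{\rm bad}=\mathbf 1[y\bar O<1/4]$ and $\Pi_\xi=\mathbf 1[\bar P\le\xi]$. Write $\Pi_\xi=\sum_{|E|\le\xi N}\Pi_E$, where $\Pi_E$ projects onto the subspace in which exactly the copies in $E$ lie outside $\psi$.

On the range of $\Pi_E$, measuring $yO$ on the other copies gives independent signs of mean at least $1/2$. The event $y\bar O<1/4$ forces their sum below its mean by at least $N/4-3|E|/2\ge N/5$. Hoeffding's inequality gives $\|\Pi_{\rm bad}\Pi_E\|^2\le e^{-N/50}$. Summing the norms over $E$,
$$\|\Pi_{\rm bad}\Pi_\xi\|\le\zeta:=e^{-N/200}.$$
The operator $\Theta-y\pi/4$ is supported on $\Pi_{\rm bad}$, and $W$ is supported on $\Pi_\xi$. Thus $\|\operatorname{ad}_\Theta^2W\|\le C\zeta$ for clear data.

*Accuracy.* A datum is ambiguous with probability $p/2$. So the averaged state $\varrho$ before round $t$ satisfies
$$1-\operatorname{Tr}\varrho W\le C\lambda^2t\,(p/N^2+\zeta).$$
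Since $W\preceq\Pi_\xi$, for every clear datum we have $\operatorname{Tr}\varrho\,\Pi_{\rm bad}\le2\zeta^2+2(1-\operatorname{Tr}\varrho W)$.

The answer observable is $K_+^2-K_-^2=\sin2\lambda\Theta$, and
$$y\sin2\lambda\Theta\succeq\sin(\pi\lambda/2)\,(I-2\Pi_{\rm bad}).$$
Taking expectations in $\varrho$ proves the theorem. ∎
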